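\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eu}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rf}{\mathrm{ref}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\allowdisplaybreaks

\begin{document}
\title{Lateral tracking control of linear vehicle models with distributed tires: when the yaw rate is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed tire models explain lateral instabilities, such as micro-shimmy, that static tire models miss. For the linear single-track model with distributed tires, Romano, Aamo, Åslund, and Frisk obtained exponential tracking of the lateral velocity and yaw rate using intelligent tire sensors, an infinite-dimensional observer, and feedback to both axles. This paper shows that, for the same model with known parameters and constant speed, the yaw rate is the only measurement required, unless the two axles are in an explicitly described simultaneous resonance. In that case, no controller based on the yaw rate can succeed. In every other case, a feedforward input and a stable compensator of order at most two, the latter acting on the front wheels, make the whole tracking error decay exponentially, tire deformations included. Outside a discrete set of speeds, a proportional gain suffices. The supremum of the rates attainable by linear compensators of arbitrary finite order is determined, and is infinite for almost all parameter values. The feedforward generally steers both axles; among references with three bounded derivatives, those needing no rear steering are characterized. Finally, with a suitably placed accelerometer and a speed signal, one static feedback stabilizes a compact family of vehicles whose speed varies at a bounded rate between positive limits.
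\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{tire} does not respond instantaneously to a steering command. Its lateral force depends on the compliance of the carcass and on the deformation carried by the tread through the contact patch \cite{Pacejka}. Takács and Stépán showed that this memory can excite lateral vibrations of an entire car \cite{Takacs}. Such \emph{micro-shimmy} oscillations occur at low speed, even in understeer vehicles, and their analysis leads to interconnections of \emph{ordinary} and \emph{partial differential equations} (ODEs and PDEs) \cite{Bicycle}.

The tracking problem for such a model was solved by Romano, Aamo, Åslund, and Frisk \cite{Source}. Their main result, Theorem IV.2, gives exponential convergence of the lateral velocity, yaw rate, and axle forces. The controller measures the yaw rate and a signal from an intelligent front tire, runs an ODE-PDE observer, and applies feedback to both axles. The tire deformations are shown to be bounded, and their errors to vanish asymptotically, when the derivative of the reference force is integrable. This last condition excludes persistent periodic maneuvers.

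Three related works from 2026 address parts of the same problem. In \cite{Passivity}, tire passivity is used to stabilize semilinear models locally and linear ones globally, again with all-wheel steering and measurements equivalent to both slip velocities. The singular perturbation analysis in \cite{Singular} accommodates an unsteered rear axle and finite-dimensional controllers. It requires, however, a small ratio of patch length to speed, and so does not address micro-shimmy. In \cite{Inverse}, an infinite-dimensional observer for the linear model is built from the yaw rate and lateral acceleration. That paper notes that the rigid body alone is not detectable from the yaw rate, does not decide the corresponding question for the interconnection, and leaves output feedback for future work.

This paper determines exactly when the tracking problem of \cite{Source}, with known parameters and constant speed, can be solved from the yaw rate alone. The only obstruction is a simultaneous resonance of the two axles. In its absence, the observer and the intelligent tires can be replaced by a compensator of order at most two from the yaw rate to the front steering angle. Outside a discrete set of speeds, this compensator is a constant (Theorem \ref{th:main}). The conclusion is also stronger than in \cite{Source}: the full state error decays exponentially, with no integrability condition on the reference. Compensators of higher order attain any prescribed rate for almost all parameters (Theorem \ref{th:rate}). Rear steering is used only in the feedforward, and Proposition \ref{prop:front} identifies when it can be omitted. Theorem \ref{th:robust} treats uncertain parameters and variable speed, using an accelerometer placed sufficiently far back.

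Several tools are borrowed. Splitting the vehicle into two axle masses and working at a center of percussion are familiar from the control of lumped models \cite{Ackermann,Fuchshumer}. Tire passivity is central to \cite{Passivity}. High-gain control of infinite-dimensional minimum-phase systems was studied in \cite{Logemann}, and the existence of finite-dimensional compensators for stabilizable and detectable systems is classical \cite{Jacobson}. The usual high-gain argument does not apply directly here, because the plant has relative degree two, its high-frequency damping vanishes periodically, and its zeros reach the imaginary axis at certain speeds. The contribution is to resolve these difficulties and to identify all the modes that the feedback cannot move.

Section \ref{sect:model} presents the model and its stability properties, and Section \ref{sect:ff} constructs the feedforward. The main results are proved in Section \ref{sect:fb} and extended in Section \ref{sect:ext}. Section \ref{sect:ex} applies them to the vehicle of \cite{Source}, and Section \ref{sect:concl} concludes.

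\subsection{Notation}
The half-plane $\{s:\RE s\ge-\beta\}$ is written $\mathbb C_{\ge-\beta}$. The state space is $\mathcal X\triangleq\mathbb R^2\times L^2((0,1);\mathbb R^2)$, with its natural Hilbert norm $\|\cdot\|_{\mathcal X}$. The $L^2$ norm is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. The axle index $i\in\{1,2\}$ is omitted when a single axle is considered. IC stands for initial condition.

\section{Model description and problem formulation}\label{sect:model}
This section recalls the model of \cite{Source,Bicycle} and derives the properties on which the designs rest. The longitudinal speed $v_x>0$ is constant, except in Section \ref{sect:robust}. Lemmata \ref{lem:energy} and \ref{lem:ff} hold for any positive $v_x\in C^1$.

\subsection{Model description}
The lateral velocity and yaw rate $\bm x=(v_y,r)$ satisfy
\begin{equation}\label{eq:body}
m\dot v_y=-Y_1-Y_2-mv_xr,\qquad I_z\dot r=-l_1Y_1+l_2Y_2 .
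\end{equation}
Here $m,I_z>0$ are the mass and yaw inertia, and $l_1,l_2>0$ are the distances from the center of gravity to the front and rear axles. The axle forces $Y_i$ are generated by
\begin{equation}\label{eq:tire}
\partial_tu_i+\upsilon_i\partial_\xi u_i=\kappa_i\sigma_i+(1-\phi_i)\upsilon_iu_i(1,t),\qquad u_i(0,t)=0,\qquad Y_i=\int_0^1u_i\dd\xi ,
\end{equation}
for $\xi\in(0,1)$. The steering angles $\bm\delta=(\delta_1,\delta_2)$ enter through the slip velocities
\begin{equation}\label{eq:slip}
\sigma_1=v_y+l_1r-v_x\delta_1,\qquad \sigma_2=v_y-l_2r-v_x\delta_2 .
\end{equation}
In terms of the cornering stiffness $C_i>0$, patch semilength $a_i>0$, and relaxation length $\lambda_i\ge a_i$, the coefficients are
\[
\upsilon_i\triangleq\frac{v_x}{2a_i},\qquad \varsigma_i\triangleq\frac1{\upsilon_i},\qquad \kappa_i\triangleq\frac{C_i}{\lambda_i},\qquad \phi_i\triangleq\frac{a_i}{\lambda_i}\in(0,1],\qquad \gamma_i\triangleq\phi_i\upsilon_i .
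\]
These are equations (1)--(6) of \cite{Source}, with each deformation multiplied by $C_i/(2a_i)$. The rigid carcass $\lambda_i=a_i$ is also allowed. Further, set
\[
l\triangleq l_1+l_2,\qquad m_1\triangleq ml_2/l,\qquad m_2\triangleq ml_1/l,\qquad J\triangleq I_z-ml_1l_2 .
\]

The unforced PDE \eqref{eq:tire} generates a strongly continuous semigroup \cite{Source,Inverse}, and all couplings and feedback laws designed below are bounded perturbations. Hence every IC in $\mathcal X$ and every $\bm\delta\in L^2_{\rm loc}$ yield a unique mild solution $\bm X=(\bm x,\bm u)$, which is a locally uniform limit of classical solutions \cite{Pazy}. The same holds for variable speed: with the traveled distance as independent variable, the generator is fixed and the perturbations have $C^1$ coefficients.

\begin{problem}[Tracking from the yaw rate]\label{prob}
Given the parameters and a reference $\bm x_\rf\in C^2([0,\infty);\mathbb R^2)$, find a causal map from $r$ to $\bm\delta\in L^2_{\rm loc}$ such that, for every IC in $\mathcal X$, the closed loop has a global solution and every such solution satisfies $\bm x(t)-\bm x_\rf(t)\to\bm0$.
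\end{problem}
The map may be nonlinear, time-varying, or infinite-dimensional, and may steer both axles.

\subsection{Energy estimates for the tire}
Let $b\triangleq u(1,t)$ and $\tilde u\triangleq u-Y$, so that $\|u\|^2=Y^2+\|\tilde u\|^2$. Define
\[
S\triangleq\frac{Y^2+\phi\|\tilde u\|^2}{2\kappa},\qquad R\triangleq\int_0^1(2-\xi)\tilde u^2\dd\xi ,
\]
and note that $\|\tilde u\|^2\le R\le2\|\tilde u\|^2$.

\begin{lemma}\label{lem:energy}
For every $\sigma\in L^2_{\rm loc}$, the solutions of \eqref{eq:tire} satisfy $b\in L^2_{\rm loc}$ and, almost everywhere,
\begin{align}
\dot Y&=\kappa\sigma-\gamma b,\label{eq:Y}\\
\dot S&=\sigma Y-\frac{\gamma}{2\kappa}b^2,\label{eq:S}\\
\dot R&\le\upsilon\Bigl(4Y^2-\tfrac12b^2-\tfrac12\|\tilde u\|^2\Bigr).\label{eq:R}
\end{align}
\end{lemma}
\begin{proof}
Consider first a classical solution. Integrating \eqref{eq:tire} gives \eqref{eq:Y}. Therefore
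\[
\partial_t\tilde u+\upsilon\partial_\xi\tilde u=\upsilon b,\qquad \tilde u(0,t)=-Y,\qquad \tilde u(1,t)=b-Y,\qquad \int_0^1\tilde u\dd\xi=0 .
\]
It follows that $\frac{\mathrm d}{\mathrm dt}\|\tilde u\|^2=\upsilon(2Yb-b^2)$, which proves \eqref{eq:S}. Integration by parts also gives
\[
\dot R/\upsilon=2Y^2-(b-Y)^2-\|\tilde u\|^2+2b\int_0^1\bigl(\tfrac12-\xi\bigr)\tilde u\dd\xi .
\]
The last term is at most $2|b|\|\tilde u\|/\sqrt{12}\le\frac16b^2+\frac12\|\tilde u\|^2$, and $(b-Y)^2\ge\frac23b^2-2Y^2$. This proves \eqref{eq:R}.

For a mild solution, apply \eqref{eq:S} to differences of classical approximations. Their traces converge in $L^2_{\rm loc}$, so all the identities above pass to the limit in integrated form.
\end{proof}
Identity \eqref{eq:S} expresses passivity. Inequality \eqref{eq:R} does not contain $\sigma$: the force controls the whole deformation, however the wheel is steered.

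\subsection{Stability and resonant speeds}
Introduce the entire functions
\[
\zeta(s)\triangleq\int_0^1\eu^{-\varsigma s\xi}\dd\xi=\frac{1-\eu^{-\varsigma s}}{\varsigma s},\qquad N(s)\triangleq\kappa\frac{1-\zeta(s)}s,\qquad D(s)\triangleq1-(1-\phi)\zeta(s).
\]
For any $s,q\in\mathbb C$, equation \eqref{eq:tire} has the solution
\begin{equation}\label{eq:mode}
u=\kappa\frac{1-\eu^{-\varsigma s\xi}}s\,q\eu^{st},\qquad Y=N(s)q\eu^{st},\qquad \sigma=D(s)q\eu^{st},
\end{equation}
interpreted by continuity at $s=0$.

Since $N(s)=\kappa\varsigma\int_0^1(1-\xi)\eu^{-\varsigma s\xi}\dd\xi$, the function $N$ has no real zeros. It has none in $\mathbb C_{\ge0}$ either, because $|\zeta|<1$ on $\mathbb C_{\ge0}\setminus\{0\}$. At a zero of $N$ one has $D=\phi$, so $N$ and $D$ never vanish together. Moreover, as $|s|\to\infty$ in any $\mathbb C_{\ge-\beta}$,
\begin{equation}\label{eq:asym}
N=O(|s|^{-1}),\qquad D=1+O(|s|^{-1}),\qquad
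\frac{\kappa D}{N}=s+\gamma\frac{1-\eu^{-\varsigma s}}{1-\zeta}=s+\gamma(1-\eu^{-\varsigma s})+O(|s|^{-1}).
\end{equation}

The following version of the determinant criterion in \cite{Bicycle} allows for controller states and prescribed rates.

\begin{lemma}\label{lem:spec}
Consider finitely many equations \eqref{eq:tire} coupled to an ODE $\dot{\bm\eta}=\mathbf A\bm\eta+\mathbf B\bm Y$, $\bm\sigma=\mathbf C\bm\eta$. Let $\mathbf N=\operatorname{diag}(N_i)$, $\mathbf D=\operatorname{diag}(D_i)$, and
\[
\mathbf M(s)\triangleq\begin{bmatrix}s\mathbf I-\mathbf A&-\mathbf B\mathbf N(s)\\-\mathbf C&\mathbf D(s)\end{bmatrix}.
\]
Every zero of the characteristic function $\det\mathbf M$ is an eigenvalue of the system. If there is no zero in $\mathbb C_{\ge-\beta}$, where $\beta\ge0$, the system is exponentially stable with a rate larger than $\beta$.
\end{lemma}
\begin{proof}
A null vector of $\mathbf M(s)$ produces a nonzero exponential solution through \eqref{eq:mode}. This proves the first assertion.

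In the resolvent equation with data $(\bm f,\bm g)$, the distributed components have the form
\[
u_i=\kappa_iq_i\frac{1-\eu^{-\varsigma_is\xi}}s+p_i(\xi),\qquad p_i(\xi)\triangleq\varsigma_i\int_0^\xi\eu^{-\varsigma_is(\xi-\xi')}g_i(\xi')\dd\xi' .
\]
The equation then reduces to
\[
\mathbf M(s)\begin{bmatrix}\bm\eta\\\bm q\end{bmatrix}=\begin{bmatrix}\bm f+\mathbf B\int_0^1\bm p\dd\xi\\ \bigl((1-\phi_i)\upsilon_ip_i(1)/\kappa_i\bigr)_i\end{bmatrix}.
\]
Uniformly on $\mathbb C_{\ge-\beta}$, the functions $(1-\eu^{-\varsigma_is\xi})/s$ are bounded, and $\sup|p_i|$ is bounded by a multiple of $\|g_i\|$. By \eqref{eq:asym}, $\mathbf M(s)\operatorname{diag}(s^{-1}\mathbf I,\mathbf I)\to\mathbf I$ at infinity. In the absence of zeros, $\mathbf M^{-1}$ is thus bounded on $\mathbb C_{\ge-\beta}$, and so is the resolvent.

By the Gearhart--Prüss theorem \cite[Theorem V.1.11]{Engel}, a semigroup on a Hilbert space is exponentially stable if its resolvent exists and is bounded on the open right half-plane. It suffices to apply this to the generator shifted by $\beta$.
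\end{proof}

Consider now the mass $m_i$ supported by its own axle, so that $m_i\dot\sigma_i=-Y_i$. Its characteristic function (up to the factor $m_i$), natural frequency, and set of \emph{resonant speeds} are
\[
E_i(s)\triangleq m_isD_i(s)+N_i(s),\qquad \omega_i\triangleq\sqrt{\kappa_i/m_i},\qquad \mathcal V_i\triangleq\Bigl\{\frac{a_i\omega_i}{\pi n}:n=1,2,\dots\Bigr\}.
\]

\begin{lemma}\label{lem:res}
If $v_x\notin\mathcal V_i$, then $E_i$ has no zero in $\mathbb C_{\ge0}$. If $v_x\in\mathcal V_i$, its zeros there are exactly $\pm\im\omega_i$, and at these points $D_i=1$ and $E_i'=m_i(2+\phi_i)$.
\end{lemma}
\begin{proof}
Let $E_i(s)=0$ with $\RE s\ge0$, and take $q=1$ in \eqref{eq:mode}. Add the values of $\frac12m_i\sigma_i^2+S_i$ for the real and imaginary parts of this solution. The sum is a positive multiple of $\eu^{2t\RE s}$. By \eqref{eq:S}, its derivative is $-\gamma_i|b_i|^2/(2\kappa_i)$. Thus $\RE s=0$ and $b_i=0$, that is, $\varsigma_is\in2\pi\im\mathbb Z\setminus\{0\}$.

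At any such point, $\zeta_i=0$ and $\zeta_i'=1/s$. Hence $D_i=1$ and $E_i=m_is+\kappa_i/s$, which vanishes exactly for $s=\pm\im\omega_i$. The two requirements are compatible precisely when $v_x\in\mathcal V_i$. Finally, $D_i'=-(1-\phi_i)/s$ and $N_i'=-2\kappa_i/s^2=2m_i$ give the derivative.
\end{proof}

At a resonant speed the patch contains a whole number of wavelengths, and the tread leaves it undeformed, dissipating no energy. The vehicle is called \emph{degenerate} at the speed $v_x$ if
\begin{equation}\label{eq:deg}
\omega_1=\omega_2\qquad\text{and}\qquad v_x\in\mathcal V_1\cap\mathcal V_2 .
\end{equation}
This requires at once that $C_1l_1/\lambda_1=C_2l_2/\lambda_2$, that $a_1/a_2$ be rational, and that $v_x$ belong to a discrete set.

\section{Feedforward control}\label{sect:ff}
Tracking reduces to stabilization once the reference is embedded in an exact solution. By \eqref{eq:body}, the required forces are
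\begin{equation}\label{eq:Yref}
Y_{i,\rf}=-m_i(\dot v_{y,\rf}+v_xr_\rf)+(-1)^iI_z\dot r_\rf/l .
\end{equation}
For each axle, let $\tau\triangleq\int_0^t\upsilon\dd t'$. Write $f(\tau)\triangleq Y_\rf(t)$, with $f(\tau)\triangleq f(0)$ for $\tau<0$. Let $b_\rf$ be the unique continuous solution of the linear Volterra equation
\begin{equation}\label{eq:volterra}
b_\rf(\tau)=\int_{\tau-1}^\tau b_\rf(\tau')\dd\tau'+f(\tau)-f(\tau-1)\quad(\tau\ge0),\qquad b_\rf(\tau)=2f(0)\quad(\tau\le0).
\end{equation}
Set
\begin{equation}\label{eq:uref}
u_\rf\triangleq\int_{\tau-\xi}^\tau b_\rf(\tau')\dd\tau'+f(\tau)-f(\tau-\xi),\qquad \sigma_\rf\triangleq\frac{\dot Y_\rf+\gamma b_\rf}\kappa ,
\end{equation}
and define $\bm\delta_\rf$ by solving \eqref{eq:slip} for the steering angles. No measurement is involved.

\begin{lemma}\label{lem:ff}
For every $\bm x_\rf\in C^2$, the function $\bm X_\rf\triangleq(\bm x_\rf,\bm u_\rf)$ solves \eqref{eq:body}--\eqref{eq:slip} with the continuous input $\bm\delta_\rf$. Moreover,
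\begin{equation}\label{eq:bound}
\sup_{\xi,t}|u_{i,\rf}(\xi,t)|\le9\sup_t|Y_{i,\rf}(t)| .
\end{equation}
\end{lemma}
\begin{proof}
The function $u_\rf$ is locally Lipschitz, vanishes at $\xi=0$, and equals $b_\rf$ at $\xi=1$. It satisfies $(\partial_\tau+\partial_\xi)u_\rf=b_\rf+f'$, which is the PDE in \eqref{eq:tire} with $\sigma=\sigma_\rf$. Its spatial mean has derivative $f'$, and its initial profile is $2f(0)\xi$. The mean therefore equals $f$, and \eqref{eq:body} holds by \eqref{eq:Yref}.

Suppose that $\bar f\triangleq\sup|f|$ is finite. For $\tau\le0$, formula \eqref{eq:uref} describes a steady solution with $R=f(0)^2/2$. By \eqref{eq:R}, $\mathrm dR/\mathrm d\tau\le4\bar f^2-R/4$, so $R\le16\bar f^2$ for all $\tau$. Integrating \eqref{eq:R} over $[\tau-1,\tau]$ now gives $\int_{\tau-1}^\tau b_\rf^2\dd\tau'\le40\bar f^2$. The Cauchy--Schwarz inequality in \eqref{eq:uref} yields $|u_\rf|\le(\sqrt{40}+2)\bar f$.
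\end{proof}
By linearity, the error $\bm X_\delta=(\bm x_\delta,\bm u_\delta)\triangleq\bm X-\bm X_\rf$ obeys \eqref{eq:body}--\eqref{eq:slip} with input $\bm\delta-\bm\delta_\rf$.

\section{Output-feedback controller design}\label{sect:fb}
This section studies the control law
\begin{equation}\label{eq:law}
\delta_1=\delta_{1,\rf}-K(r-r_\rf),\qquad \delta_2=\delta_{2,\rf},
\end{equation}
where $K$ is a real, finite-dimensional, linear time-invariant compensator with state $\bm\eta_K$. Its transfer function is written $K(s)=n_K(s)/d_K(s)$, with $d_K$ the characteristic polynomial of the realization. The law is said to \emph{track at rate} $\beta>0$ if there is $M$ such that, for all ICs,
\begin{equation}\label{eq:rate}
\|\bm X_\delta(t)\|_{\mathcal X}+|\bm\eta_K(t)|\le M\eu^{-\beta t}\bigl(\|\bm X_\delta(0)\|_{\mathcal X}+|\bm\eta_K(0)|\bigr),\qquad t\ge0 .
\end{equation}
This property does not depend on the reference, and implies that the force errors decay at the same rate.

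\subsection{Characteristic function and fixed modes}
Define
\begin{align}
H&\triangleq mI_zs^2D_2+\bigl[(I_z+ml_2^2)s+ml_2v_x\bigr]N_2,\nonumber\\
\Delta_0&\triangleq D_1H+\bigl[(I_z+ml_1^2)s-ml_1v_x\bigr]N_1D_2+l^2N_1N_2 .\label{eq:D0}
\end{align}

\begin{proposition}\label{prop:char}
Up to a nonzero constant, the characteristic function of the error dynamics under \eqref{eq:law} is
\begin{equation}\label{eq:DK}
\Delta_K=d_K\Delta_0+v_xl\,n_KN_1E_2 .
\end{equation}
The common zeros of $\Delta_0$ and $N_1E_2$ form the set
\begin{equation}\label{eq:Lambda}
\Lambda\triangleq\{s:E_1=E_2=0\}\cup\{s:E_2=0,\ Js=ml_1v_x\}\cup\{s:N_1=H=0\}.
\end{equation}
This set meets $\mathbb C_{\ge0}$ if and only if the vehicle is degenerate.
\end{proposition}
\begin{proof}
Put $Z_i\triangleq N_i/D_i$ and $l_K\triangleq l_1+v_xK$. Eliminating $\bm\eta_K$ and $\bm q$ by Schur complements gives, wherever $d_KD_1D_2\ne0$,
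\[
mI_z\det\mathbf M=d_KD_1D_2\det\begin{bmatrix}ms+Z_1+Z_2&mv_x+l_KZ_1-l_2Z_2\\ l_1Z_1-l_2Z_2&I_zs+l_1l_KZ_1+l_2^2Z_2\end{bmatrix}.
\]
The last determinant equals $\Delta_0/(D_1D_2)$ for $l_K=l_1$. It is affine in $l_K$, with slope $lZ_1(m_2s+Z_2)$. This proves \eqref{eq:DK}, for all $s$ by continuity.

Next,
\begin{equation}\label{eq:factor}
\Delta_0=l^2E_1E_2+(Js-ml_1v_x)E_1D_2+(Js+ml_2v_x)E_2D_1,
\end{equation}
as is seen by comparing the coefficients of $D_1D_2$, $N_1D_2$, $D_1N_2$, and $N_1N_2$, using $m_1+m_2=m$ and $m_1l_1=m_2l_2$. At a zero of $E_2$, one has $D_2\ne0$, and only the middle term of \eqref{eq:factor} remains. At a zero of $N_1$, equation \eqref{eq:D0} gives $\Delta_0=\phi_1H$. This proves \eqref{eq:Lambda}.

The third set in \eqref{eq:Lambda} misses $\mathbb C_{\ge0}$ because $N_1$ has no zero there. By Lemma \ref{lem:res}, so does the second, while the first meets $\mathbb C_{\ge0}$ exactly under \eqref{eq:deg}.
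\end{proof}

\subsection{Proportional and second-order feedback}
By \eqref{eq:DK}, a positive multiple of the inverse transfer function from $\delta_1$ to $r$ is
\[
G\triangleq\frac{\Delta_0}{g\,v_xl\,N_1E_2},\qquad g\triangleq\frac{I_z}{v_xl_1\kappa_1}.
\]
As $|s|\to\infty$ in any $\mathbb C_{\ge-\beta}$, the estimates \eqref{eq:asym} give
\[
\Delta_0=mI_zs^2D_1D_2\bigl(1+O(|s|^{-2})\bigr),\qquad E_2=m_2sD_2\bigl(1+O(|s|^{-2})\bigr),
\]
and consequently
\begin{equation}\label{eq:G}
G(s)=s^2+\gamma_1s(1-\eu^{-\varsigma_1s})+O(1).
\end{equation}

If $v_x\notin\mathcal V_2$, then $G$ has no pole in $\mathbb C_{\ge0}$. If $v_x\in\mathcal V_2$, its only possible poles there are $\pm\im\omega_2$, and they are simple. By Lemma \ref{lem:res} and \eqref{eq:factor}, the residue at $\im\omega_2$ is a positive multiple of
\begin{equation}\label{eq:Phi}
\Phi\triangleq(\im J\omega_2-ml_1v_x)\frac{E_1(\im\omega_2)}{N_1(\im\omega_2)},
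\end{equation}
which vanishes exactly when the vehicle is degenerate.

\begin{lemma}\label{lem:gain}
Let $Q$ be a ratio of real monic Hurwitz polynomials of equal degree, possibly zero, with $1/Q(s)=1+\mu/s+O(|s|^{-2})$ and $\mu\ge0$. If $v_x\in\mathcal V_2$, assume that $\RE\bigl(\Phi/Q(\im\omega_2)\bigr)>0$. Fix $\varepsilon\in(0,1]$, and let $K=g\Omega^2Q$. Then there is $\Omega_0>0$ such that $\Delta_K$ has no zero in $\mathbb C_{\ge0}$ whenever $\Omega\ge\Omega_0$ and
\begin{equation}\label{eq:tuning}
\mu>0\qquad\text{or}\qquad|\sin(a_1\Omega/v_x)|\ge\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
Otherwise, there are $\Omega_n\to\infty$ satisfying \eqref{eq:tuning}, and corresponding zeros $s_n\in\mathbb C_{\ge0}$. By conjugation, one may assume $\IM s_n\ge0$. In the resonant case $s_n\ne\im\omega_2$, since $\Delta_K=d_K\Delta_0\ne0$ at that point. Hence
\begin{equation}\label{eq:root}
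G(s_n)/Q(s_n)=-\Omega_n^2 .
\end{equation}
The left side is unbounded. Along a subsequence, either $v_x\in\mathcal V_2$ and $s_n\to\im\omega_2$, or $|s_n|\to\infty$.

In the first case, \eqref{eq:root} shows that $\Omega_n^2(s_n-\im\omega_2)$ converges to a negative multiple of $\Phi/Q(\im\omega_2)$. The limit has negative real part, contradicting $\RE s_n\ge0$.

In the second case, divide \eqref{eq:root} by $s_n$ and use \eqref{eq:G} to obtain
\[
s_n+\frac{\Omega_n^2}{s_n}+\mu+\gamma_1(1-\eu^{-\varsigma_1s_n})\to0 .
\]
All four terms have nonnegative real part. Thus $\mu=0$ and $\RE\eu^{-\varsigma_1s_n}\to1$. Since $|\eu^{-\varsigma_1s_n}|\le1$, it follows that $\eu^{-\varsigma_1s_n}\to1$, and then $s_n+\Omega_n^2/s_n\to0$. The inequality $|s_n+\im\Omega_n|\ge|s_n|$ gives
\[
|s_n-\im\Omega_n|\le|s_n+\Omega_n^2/s_n|\to0 .
\]
Therefore $\eu^{-\im\varsigma_1\Omega_n}\to1$, that is, $\sin(a_1\Omega_n/v_x)\to0$. Both alternatives in \eqref{eq:tuning} fail for large $n$.
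\end{proof}

Physically, a large gain creates a yaw oscillation of frequency close to $\Omega$. The front tire damps it, provided that its patch does not hold a whole number of wavelengths. The natural choices are thus
\begin{equation}\label{eq:kj}
\Omega_j\triangleq(2j+1)\frac{\pi v_x}{2a_1},\qquad k_j\triangleq g\Omega_j^2=(2j+1)^2\frac{\pi^2I_z\lambda_1v_x}{4a_1^2l_1C_1},\qquad j=0,1,\dots
\end{equation}
At resonant speeds, the phase can be corrected by one of the three filters
\begin{equation}\label{eq:filter}
Q_\theta(s)\triangleq\frac{s^2+\frac14\omega_2s+(1-\frac14\theta)\omega_2^2}{s^2+\frac12\omega_2s+(1+\frac12\theta)\omega_2^2},\qquad\theta\in\{0,\pm\sqrt3\}.
\end{equation}
The main result can now be stated.

\begin{theorem}\label{th:main}
Consider the system \eqref{eq:body}--\eqref{eq:slip} at a constant speed $v_x>0$, and any $\bm x_\rf\in C^2$. Problem \ref{prob} is solvable if and only if the degeneracy condition \eqref{eq:deg} fails. When it fails, the law \eqref{eq:law} achieves \eqref{eq:rate} for some $\beta>0$ with the following compensators.
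\begin{enumerate}
\item[(a)] If $v_x\notin\mathcal V_2$, and in particular if $v_x>a_2\omega_2/\pi$, one may take the proportional gain $K=k_j$ for any sufficiently large $j$. The same holds if $v_x\in\mathcal V_2$ and $\RE\Phi>0$.
\item[(b)] In the remaining cases, one may take $K=kQ_\theta$, for at least one of the filters \eqref{eq:filter} and any sufficiently large $k$.
\end{enumerate}
If $\bm x_\rf$ and $\dot{\bm x}_\rf$ are bounded, the closed-loop state is bounded in $\mathcal X$. If $\ddot{\bm x}_\rf$ is also bounded, so are the steering angles.
\end{theorem}
\begin{proof}
Suppose first that \eqref{eq:deg} fails. Assertion (a) follows from Lemma \ref{lem:gain} with $Q=1$ and $\varepsilon=1$, together with Lemma \ref{lem:spec}.

For (b), the quadratics in \eqref{eq:filter} have positive coefficients and are thus Hurwitz. Furthermore, $\mu=\omega_2/4>0$ and
\[
Q_\theta(\im\omega_2)=\frac{\im-\theta}{2(\im+\theta)}=\tfrac12\eu^{2\im\arctan\theta}.
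\]
The three phases are $0$ and $\pm2\pi/3$. Since $\Phi\ne0$, one of them lies within $\pi/3$ of $\arg\Phi$ modulo $2\pi$, and the same two lemmata apply. The boundedness claims follow from \eqref{eq:Yref}, \eqref{eq:uref}, \eqref{eq:bound}, and \eqref{eq:rate}.

Suppose now that \eqref{eq:deg} holds, and let $\omega\triangleq\omega_1=\omega_2$. By Lemma \ref{lem:res}, $D_i(\im\omega)=1$ and $N_i(\im\omega)=-\im m_i\omega$ for both axles. The real part of \eqref{eq:mode}, with $s=\im\omega$ and $q=1$, then gives
\[
\sigma_1=\sigma_2=\cos\omega t,\qquad Y_i=m_i\omega\sin\omega t .
\]
Because $m_1+m_2=m$ and $m_1l_1=m_2l_2$, this defines a solution of \eqref{eq:body}--\eqref{eq:slip} with $v_y=\cos\omega t$, $r=0$, and $\bm\delta=\bm0$. Adding it to a closed-loop solution changes neither the measurement nor the input. The sum is therefore another closed-loop solution, whatever the controller. The two lateral velocities differ by $\cos\omega t$, so they cannot both approach $v_{y,\rf}$.
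\end{proof}

\begin{remark}[A sufficient gain]
For $v_x\notin\mathcal V_2$, let $\Gamma<\infty$ be the supremum over $\mathbb C_{\ge0}$ of the modulus of the remainder in \eqref{eq:G}. Then $k_j$ is stabilizing whenever $\gamma_1\Omega_j>8\Gamma$.

To see this, it suffices to show that $P(s)\triangleq s^2+\Omega_j^2+\gamma_1s(1-\eu^{-\varsigma_1s})$ satisfies $|P|\ge\gamma_1\Omega_j/8$ for $\RE s,\IM s\ge0$. Note that $\gamma_1\varsigma_1\le1$ and $\Omega_j\ge\gamma_1$. If $|s|\le\Omega_j/2$, then $|P|\ge\Omega_j^2-2|s|^2\ge\Omega_j^2/2$. Otherwise, put $z\triangleq s-\im\Omega_j$, so that
\[
P/s=s+\Omega_j^2/s+\gamma_1(1+\eu^{-\varsigma_1z}).
\]
For $\varsigma_1|z|\le3\pi/4$, the real part is at least $\gamma_1(1-1/\sqrt2)>\gamma_1/4$. For larger $|z|$, the modulus is at least $|z|-2\gamma_1>\gamma_1/4$.
\end{remark}

\subsection{Attainable convergence rates}
The error system of the observer in \cite{Source} retains the free dynamics of the rear tire, whose decay cannot be tuned. Under \eqref{eq:law}, the rate is limited only by
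\[
\beta^\star\triangleq-\sup\{\RE s:s\in\Lambda\},
\]
with $\beta^\star=\infty$ when $\Lambda$ is empty. Since $\Delta_0$ has finitely many zeros in each $\mathbb C_{\ge-\beta}$, Proposition \ref{prop:char} gives $\beta^\star>0$ for every nondegenerate vehicle.

\begin{theorem}\label{th:rate}
Consider a nondegenerate vehicle at constant speed. For every $\beta\in(0,\beta^\star)$, some finite-dimensional $K$ makes \eqref{eq:law} track at rate $\beta$. No such $K$ exists for $\beta>\beta^\star$. For fixed $m,l_i,a_i,\lambda_i,C_2,v_x$, one has $\beta^\star=\infty$ whenever $C_1$ and $I_z$ each avoid a certain countable set.
\end{theorem}
\begin{proof}
By \eqref{eq:DK} and Lemma \ref{lem:spec}, every point of $\Lambda$ is a closed-loop eigenvalue for every $K$. This excludes $\beta>\beta^\star$.

For $\beta<\beta^\star$, the standard approximation of a Bézout identity applies. The map $z=(s+\beta-1)/(s+\beta+1)$ sends $\mathbb C_{\ge-\beta}\cup\{\infty\}$ onto the closed unit disc. As functions of $z$,
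\[
f_1\triangleq\frac{\Delta_0}{(s+\beta+1)^2},\qquad f_2\triangleq\frac{v_xlN_1E_2}{(s+\beta+1)^2}
\]
belong to the disc algebra, with values $mI_z$ and $0$ at $z=1$. They have no common zero on the closed disc. Any two such functions satisfy $g_1f_1+g_2f_2=1$ for some $g_1,g_2$ in the disc algebra \cite[Theorem 18.18]{Rudin}.

Replace $g_i(z)$ by $\frac12\bigl(g_i(z)+\overline{g_i(\bar z)}\bigr)$, and approximate uniformly by real polynomials $p_i$, of degree at most $n$, so that $|p_1f_1+p_2f_2-1|<1$. Evaluation at $z=1$ shows that $p_1(1)\ne0$. Thus
\[
d_K\triangleq(s+\beta+1)^np_1(z)/p_1(1),\qquad n_K\triangleq(s+\beta+1)^np_2(z)/p_1(1)
\]
are real polynomials in $s$, with $d_K$ monic of degree $n\ge\deg n_K$. For the companion realization of $n_K/d_K$, the function $\Delta_K$ has no zero in $\mathbb C_{\ge-\beta}$. Lemma \ref{lem:spec} gives \eqref{eq:rate}.

For the last claim, the zero sets of $E_2$ and $N_1$ are countable and independent of $(C_1,I_z)$. It is enough to show that each zero excludes at most one value of $C_1$ or $I_z$ from each set in \eqref{eq:Lambda}.

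At a fixed $s$, the function $E_1$ is affine in $C_1$. It is not identically zero, since $N_1(s)=0$ implies $sD_1(s)\ne0$. Likewise, $Js-ml_1v_x$ is affine in $I_z$ and not identically zero. Finally,
\[
H=I_zs(msD_2+N_2)+ml_2(l_2s+v_x)N_2 .
\]
A zero of $N_1$ is not real, so $H$ could vanish there for all $I_z$ only if $N_2=D_2=0$, which is impossible.
\end{proof}

\section{Extensions}\label{sect:ext}
The law \eqref{eq:law} still uses rear steering in the feedforward, a known model, and a constant speed. These assumptions are examined next.

\subsection{Vehicles without rear steering}
\begin{proposition}\label{prop:front}
Consider a nondegenerate vehicle at constant speed with $\delta_2\equiv0$, and take $K$ from Theorem \ref{th:main}.
\begin{enumerate}
\item[(a)] Let $\bm x_\rf\in C^3$ be bounded together with its three derivatives. If some IC and some $\delta_1\in L^2_{\rm loc}$ give $\bm x_\delta\to\bm0$, then $\delta_{2,\rf}\to0$. Conversely, if $\delta_{2,\rf}\to0$, the front law in \eqref{eq:law} gives $\bm X_\delta\to\bm0$ for every IC. The convergence is exponential if that of $\delta_{2,\rf}$ is.
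\item[(b)] Let $v_x\notin\mathcal V_2$, and let $r_\rf\in C^2$ be bounded together with its two derivatives. Then there is a function $v_{y,\rf}$ with the same properties for which $\delta_{2,\rf}\equiv0$. Hence $r_\rf$ is tracked exponentially by front steering alone, with bounded state and input.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) For the converse, the error dynamics are exponentially stable and are forced by $-\delta_{2,\rf}$ through a bounded input operator. Variation of constants gives the claim.

For necessity, let $(\mathcal Mf)(t)\triangleq\varepsilon^{-1}\int_t^{t+\varepsilon}f\dd t'$, with $\varepsilon>0$. This operator maps solutions to solutions. In the solution $\mathcal M\bm X_\delta$, both the lumped state and its derivative tend to zero. By \eqref{eq:body}, so does its rear force. Inequality \eqref{eq:R} then yields $R_2\to0$ and $\mathcal M(b_2^2)\to0$ for this solution. Applying $\mathcal M$ to \eqref{eq:Y} and using \eqref{eq:slip} gives $\mathcal M^2\delta_{2,\rf}\to0$.

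On the other hand, $b_{2,\rf}$ is Lipschitz by \eqref{eq:volterra} and \eqref{eq:bound}. Hence $\delta_{2,\rf}$ is Lipschitz, say with constant $L$, and $|\delta_{2,\rf}-\mathcal M^2\delta_{2,\rf}|\le L\varepsilon$. Since $\varepsilon$ is arbitrary, $\delta_{2,\rf}\to0$.

(b) Couple the rear equation \eqref{eq:tire} to
\[
m_2\dot\sigma_2=-Y_2+J\dot r_\rf/l-m_2v_xr_\rf ,
\]
with zero ICs. By Lemmata \ref{lem:spec} and \ref{lem:res}, $\sigma_2$ and $Y_2$ are bounded. Integration along characteristics gives
\[
b_2(t)=\int_{\max\{0,t-\varsigma_2\}}^t\bigl[\kappa_2\sigma_2+(1-\phi_2)\upsilon_2b_2\bigr]\dd t' .
\]
Thus $b_2$ is continuous, and taking suprema over finite intervals shows that $\phi_2\sup|b_2|\le\kappa_2\varsigma_2\sup|\sigma_2|$. By \eqref{eq:Y}, $\dot Y_2$ is continuous and bounded. The function $v_{y,\rf}\triangleq\sigma_2+l_2r_\rf$ therefore has the required regularity and bounds, and \eqref{eq:Yref} gives $Y_{2,\rf}=Y_2$.

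The deformations $u_2$ and $u_{2,\rf}$ have the same force and the same zero IC. Applying \eqref{eq:R} to their difference shows that they coincide. Hence $\sigma_{2,\rf}=\sigma_2$, that is, $\delta_{2,\rf}=0$.
\end{proof}

\subsection{Uncertain parameters and variable speed}\label{sect:robust}
Suppose that $v_x(t)$ is measured, and that a lateral accelerometer is mounted on the centerline at a distance $d$ behind the center of gravity. For a fixed $\chi\in(0,1)$, the signal
\[
y\triangleq\chi(\dot v_y+v_xr-d\dot r)-v_xr
\]
is then available, the bracket being the accelerometer reading. Let $y_\rf$ be the same expression evaluated on $\bm x_\rf$. With $d_0\triangleq I_z/(ml_1)$, the placement is required to satisfy
\begin{equation}\label{eq:place}
\ell\triangleq d-d_0>0,\qquad h\triangleq d_0+\chi\ell-l_2>0 .
\end{equation}
Consider the static law
\begin{equation}\label{eq:law2}
\delta_1=\delta_{1,\rf}+k(y-y_\rf)+w_1,\qquad \delta_2=\delta_{2,\rf}+w_2 ,
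\end{equation}
where $w_1,w_2\in L^2_{\rm loc}$ represent errors in the feedforward, caused for instance by incorrect parameters.

\begin{theorem}\label{th:robust}
Fix $d$ and $\chi$, a compact set of admissible parameters $(m,I_z,l_i,a_i,\lambda_i,C_i)$ on which \eqref{eq:place} holds, and bounds $0<\underline v\le\bar v$, $\bar a\ge0$. There are $k_*,M,\beta>0$ with the following property. For all these parameters, all $v_x\in C^1$ with $\underline v\le v_x\le\bar v$ and $|\dot v_x|\le\bar a$, all $\bm x_\rf\in C^2$, and all $k\ge k_*$, the law \eqref{eq:law2} gives
\[
\|\bm X_\delta(t)\|_{\mathcal X}^2\le M\eu^{-\beta t}\|\bm X_\delta(0)\|_{\mathcal X}^2+M\int_0^t\eu^{-\beta(t-t')}\Bigl(\frac{w_1(t')^2}k+w_2(t')^2\Bigr)\dd t' .
\]
In particular, the single law $\delta_1=ky$, $\delta_2=0$ stabilizes straight running exponentially for the whole family.
\end{theorem}
\begin{proof}
All variables below denote errors. The positive constants $c,\bar c$ depend only on the data fixed in the statement.

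\emph{Coordinates.} By \eqref{eq:body}, $\dot v_y+v_xr-d_0\dot r=-Y_2/m_2$. With $\rho\triangleq v_y-(d_0+\chi\ell)r$, it follows that
\begin{equation}\label{eq:normal}
\chi\ell\dot r=-\frac\chi{m_2}Y_2-v_xr-y,\qquad \dot\rho=-\frac{1-\chi}{m_2}Y_2+y,\qquad \sigma_2=\rho+hr-v_xw_2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:y}
y=\frac{\chi\ell l_1}{I_z}Y_1-\chi\Bigl(\frac1m+\frac{dl_2}{I_z}\Bigr)Y_2-v_xr .
\end{equation}
Thus $(\rho,r,y,Y_2)$ and $(v_y,r,Y_1,Y_2)$ are related by a linear map that is uniformly bounded together with its inverse.

\emph{Rear axle.} Set
\[
W\triangleq\frac{m_2\rho^2}{2(1-\chi)}+\frac{m_2h\ell r^2}2+S_2,\qquad \Xi^2\triangleq\rho^2+r^2+Y_2^2+\|\tilde u_2\|^2+b_2^2 .
\]
By \eqref{eq:S} and \eqref{eq:normal}, the products $\rho Y_2$ and $rY_2$ cancel in $\dot W$. Up to terms bounded by $\bar c\,\Xi(|y|+|w_2|)$, Lemma \ref{lem:energy} and Young's inequality give
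\begin{align*}
\dot W&\le-c(r^2+b_2^2),\\
\tfrac{\mathrm d}{\mathrm dt}(rY_2)&\le-cY_2^2+\bar c\bigl(r^2+b_2^2+|r\rho|\bigr),\\
\tfrac{\mathrm d}{\mathrm dt}(R_2-\rho Y_2)&\le-c\bigl(\rho^2+\|\tilde u_2\|^2\bigr)+\bar c\bigl(r^2+b_2^2+Y_2^2\bigr).
\end{align*}
As is customary in hypocoercivity arguments \cite{Villani}, combine these with graded weights:
\[
W_\varepsilon\triangleq W+\varepsilon^2rY_2+\varepsilon^3(R_2-\rho Y_2).
\]
The mixed term obeys $\bar c\varepsilon^2|r\rho|\le\frac c2\varepsilon^3\rho^2+\frac{\bar c^2}{2c}\varepsilon r^2$. For a sufficiently small fixed $\varepsilon$, the functional $W_\varepsilon$ is therefore equivalent to $\rho^2+r^2+\|u_2\|^2$, and
\[
\dot W_\varepsilon\le-c_1\Xi^2+c_2(y^2+w_2^2)
\]
with uniform constants $c_1,c_2>0$.

\emph{Front axle.} Differentiate \eqref{eq:y}, using \eqref{eq:Y}, \eqref{eq:normal}, and $\sigma_1=v_y+l_1r-v_x(ky+w_1)$. Together with \eqref{eq:R}, this gives
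\begin{align*}
y\dot y&\le-cky^2+\bar c|y|\bigl(|y|+\Xi+|b_1|+|w_1|+|w_2|\bigr),\\
\dot R_1&\le-c\bigl(\|\tilde u_1\|^2+b_1^2\bigr)+\bar c(y^2+\Xi^2).
\end{align*}
Let $V\triangleq W_\varepsilon+\frac{c_1}{2\bar c}R_1+\frac12y^2$. This functional does not depend on $k$ and is uniformly equivalent to $\|\bm X_\delta\|^2_{\mathcal X}$. Young's inequality yields uniform constants $c_3,c_4>0$ such that
\[
\dot V\le-c_3\bigl(\Xi^2+\|\tilde u_1\|^2\bigr)-\Bigl(\frac{ck}2-c_4\Bigr)y^2+c_4\Bigl(\frac{w_1^2}k+w_2^2\Bigr).
\]
For $k\ge k_*\triangleq2(c_3+c_4)/c$, the first two terms sum to at most $-\beta V$, with a uniform $\beta>0$. Integration completes the proof.
\end{proof}

\begin{remark}
With the sensors of \cite{Source}, feedback to the front wheels suffices even in the degenerate case. At constant speed and for $\lambda_i>a_i$, the observer in \cite[Theorem IV.1]{Source} estimates $Y_1$ and $Y_2$ with an exponentially decaying error that does not depend on the input. Choose $d$ large enough for \eqref{eq:place}, and insert these estimates in \eqref{eq:y}. The result is \eqref{eq:law2} with $w_2=0$ and an exponentially decaying $w_1$, so $\bm X_\delta$ decays exponentially.
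\end{remark}

\section{Numerical example}\label{sect:ex}
The conditions above can be checked by hand for the vehicle in \cite[Table I]{Source}. In SI units, its parameters are
\begin{gather*}
m=1300,\qquad I_z=2000,\qquad (l_1,l_2)=(1,\,1.6),\qquad (C_1,C_2)=(7,\,9)\cdot10^4,\\
(a_1,a_2)=(0.055,\,0.045),\qquad (\lambda_1,\lambda_2)=(0.195,\,0.225).
\end{gather*}
Then $m_1=800$, $m_2=500$, $J=-80$, $\omega_1^2\approx448.7$, and $\omega_2^2=800$. The vehicle is thus nondegenerate at every speed. Its rear resonant speeds are approximately $0.405/n$ m/s. The first is very close to the speed of $0.4$ m/s at which micro-shimmy is reported in \cite{Source}.

For $v_x\in\mathcal V_2$, write $E_1(\im\omega_2)/N_1(\im\omega_2)=A+\im B$. At these speeds $\gamma_1<1.04$ and $\varsigma_1\omega_2>7.6$, so $|\zeta_1(\im\omega_2)|<0.27$. The exact identity in \eqref{eq:asym} gives
\[
A\le1-\frac{\omega_2^2}{\omega_1^2}+\frac{2\gamma_1\omega_2}{0.73\,\omega_1^2}<-0.5 .
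\]
Averaging \eqref{eq:S} over one period of a harmonic solution shows that $\RE(D_1/N_1)\ge0$ on the imaginary axis, whence $B\ge0$. Therefore $\RE\Phi=-ml_1v_xA-J\omega_2B>0$.

By Theorem \ref{th:main}(a), proportional yaw rate feedback solves the tracking problem for this vehicle at \emph{every} constant positive speed. One may take $k_j\approx4.54\,(2j+1)^2v_x$, with $j$ sufficiently large for the given speed. For Theorem \ref{th:robust}, $d_0\approx1.54$ m, and the choice $d=2$ m, $\chi=1/2$ satisfies \eqref{eq:place}.

\section{Conclusions}\label{sect:concl}
For the linear single-track model with distributed tires, known parameters, and constant speed, tracking from the yaw rate is possible exactly when the simultaneous resonance \eqref{eq:deg} is absent. A feedforward input and a front-axle compensator of order at most two then make the full state error decay exponentially, and higher orders attain every rate below $\beta^\star$. An additional accelerometer and a speed signal give a static law that tolerates uncertain parameters and variable speed.

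The gains $k_j$ and $k_*$ are sufficient rather than optimized, and may be large. As in the analysis of \cite{Source}, the steering actuators are ideal and friction saturation is neglected; no simulation or experiment is reported here. Quantifying the effect of actuator bandwidth, and extending the yaw rate design to sliding tires, are natural next steps.

\end{document}
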